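# A Short Proof of the Mistake Bound for Online Group-LASSO Vocabulary Pruning, with Two Necessary Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a stream of must-link and cannot-link constraints, the algorithm of Mallapragada, Jin and Jain learns feature weights by gradient descent with an entropy-smoothed group-LASSO potential. We give a short, self-contained proof of its mistake bound. Completing one square yields the conjugate potential and an exact formula for the Bregman divergence, and the bound follows from this formula without any Hessian. The theorem as originally printed is false, so we prove it in corrected form. Its curvature constant $\kappa$ must depend on the number of groups unless the dual iterates are assumed bounded, and for small learning rates its first term needs a factor $\sqrt2$. Counterexamples show that neither correction can be dropped. With the corrected constant, the printed inequality holds unchanged for $1/2\le\epsilon<1$, and the coefficient of the comparator's loss improves from $1/(1-\epsilon)$ to $1/(1-\epsilon/2)$.

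## 1. Introduction

Image collections grow too quickly for a visual vocabulary to be selected afresh whenever new images arrive. Mallapragada, Jin and Jain [6] therefore prune the vocabulary online. Their algorithm keeps a weight vector of length at most $R$, divided into $s$ groups, and updates it whenever it misjudges a pair of images.

Its guarantee is Theorem 1 of [6]. Let $\mu$ be the smoothing parameter, $X_\infty$ the largest norm of the difference within a pair, $\kappa=1+R^2/\mu$, and $\lambda=\epsilon/(\kappa X_\infty^2)$ the learning rate. The theorem asserts that, for every feasible $u$, the number of mistakes satisfies

$$M\le\frac1{1-\epsilon}\left(\frac{\kappa X_\infty^2(\|u\|^2+\mu\ln s)}{2\epsilon}+\sum_{t=1}^T\ell_t(u)\right).\tag{1}$$

The argument outlined in [6] uses a variational formula for the mixed norm, strict convexity of the potential, a computation of its conjugate, and two-sided bounds on the Hessian of the conjugate. It then appeals to the theory of potential-based descent [2].

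In this paper, we derive what is needed about the potential from one algebraic identity. The identity lets us compare two consecutive iterates directly, one group at a time, with no information about the points between them.

We do not prove Eq (1) for all the printed parameters, because it fails in two ways.

1. The Hessian bound $\kappa$ in [6, Lemma 4] applies to *dual* vectors of length at most $R$, while the algorithm constrains only the *primal* vector. At the printed learning rate, the number of mistakes can be unbounded although the comparator's total loss stays bounded.
2. For $\epsilon<1-1/\sqrt2$, the first term of Eq (1) is too small, whatever value is given to $\kappa$.

Our Theorem 1 keeps the printed $\kappa$ whenever the dual iterates lie in the ball required by that lemma. It holds with no such assumption for

$$\kappa_s=1+\frac{\sqrt s\,R^2+R\sqrt{2\mu\ln s}}{\mu},$$

which equals $\kappa$ when $s=1$. The complete proof is in Section 4.2. The counterexamples in Section 5 are not needed for it.

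## 2. Related work

The closest work is [6]. Its proofs are deferred to a technical report [5], which was not available to us, so our comparisons refer to the published outline. The algorithm, the potential and the formula for its conjugate are from [6]. We assume none of its lemmas.

*Mirror descent* has a standard short analysis by a telescoping sum of Bregman divergences, as in Beck and Teboulle [1]. The last step of our proof is that argument, written out. Bounding the squared gradient by the loss follows Cesa-Bianchi and Lugosi [2, Chapter 11]. General regret and mistake bounds appear in [4, 9], and block norms are studied in [3, 4]. The general theorems take a strong convexity constant as input. For the present potential, finding that constant is the main work, and the only earlier route we know goes through the Hessian.

*Divergence identities* supply our replacement. The duality between entropy and log-sum-exp is classical, and underlies Nesterov's smoothing [7]. The quadratic part of our identity is an instance of the scaled Bregman theorem of Nock, Menon and Ong [8]. The lower bound on relative entropy in Lemma 2 is folklore. Our contribution is to combine these into a direct proof, and to find the two corrections.

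## 3. Problem formulation

The $m$ coordinates are partitioned into $s$ groups, and $w^g$ is the part of $w$ in group $g$. We write $|\cdot|$ for the Euclidean norm and $\|w\|=\sum_g|w^g|$ for the mixed norm. The feasible set is $\Omega=\{w\in\mathbb R_+^m:|w|\le R\}$.

Round $t$ presents two histograms $x_t,x_t'$, which are probability vectors, and a label $y_t=\pm1$. Let $z_t$ be the coordinatewise square of $x_t-x_t'$, so that $\langle w,z_t\rangle$ is the weighted squared distance. Put $X_\infty=\max_t|x_t-x'_t|$. The norms in Eq (1) are not named in [6]; these choices match its regularizer and its Hessian bound.

Given a threshold $b>0$, round $t$ is a *mistake* if $y_t(b-\langle w_t,z_t\rangle)\le0$. The hinge loss is

$$\ell_t(w)=\max\{0,\,1-y_t(b-\langle w,z_t\rangle)\}.\tag{2}$$

More generally, we allow any nonnegative convex losses such that, on each mistake, the subgradient $\gamma_t\in\partial\ell_t(w_t)$ used by the algorithm satisfies

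$$\ell_t(w_t)\ge1,\qquad |\gamma_t|^2\le X_\infty^2\,\ell_t(w_t).\tag{3}$$

Some such normalization is implicit in Eq (1), which would otherwise fail for the zero loss. The hinge loss satisfies Eq (3), because $\gamma_t=y_tz_t$ and $|z_t|\le|x_t-x_t'|$. For unnormalized histograms, take $X_\infty=\max_t|z_t|$.

The potential is

$$\Phi(w)=\min_pF(w,p),\qquad F(w,p)=\sum_{g=1}^s\left(\frac{|w^g|^2}{2p_g}+\mu p_g\ln p_g\right),\tag{4}$$

where $\mu>0$ and $p$ ranges over probability vectors. As usual, $0/0=0\ln0=0$, and $a/0=\infty$ for $a>0$. Since $F$ is jointly convex, $\Phi$ is convex, and it is finite on $\mathbb R^m$. Its Bregman divergence is

$$D(u,w)=\Phi(u)-\Phi(w)-\langle\nabla\Phi(w),u-w\rangle.$$

## 4. Online algorithm and its mistake bound

### 4.1. Algorithm

The theorem concerns Algorithms 1 and 2 of [6], rather than the approximation used in its experiments. Start at $w_1=0$, and leave the weights unchanged on rounds without a mistake. On a mistake, perform two steps.

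**Step 1.** Compute the dual iterate $\theta_t=\nabla\Phi(w_t)$ and the point $\tilde w=\nabla\Phi^*(\theta_t-\lambda\gamma_t)$, where $\Phi^*$ is the convex conjugate.

**Step 2.** Set $w_{t+1}=\arg\min_{v\in\Omega}D(v,\tilde w)$.

Lemma 1 shows that the two gradient maps exist and are mutually inverse. The steps therefore amount to

$$w_{t+1}=\arg\min_{v\in\Omega}\{\Phi(v)-\langle\theta_t-\lambda\gamma_t,v\rangle\}.\tag{5}$$

### 4.2. Theoretical analysis

For $\theta\in\mathbb R^m$, define a number $\Psi(\theta)$ and a probability vector $q=q(\theta)$ by

$$\Psi(\theta)=\mu\ln\sum_g e^{|\theta^g|^2/2\mu},\qquad \mu\ln q_g=\tfrac12|\theta^g|^2-\Psi(\theta).$$

Then $\nabla\Psi(\theta)^g=q_g\theta^g$. Let $\mathrm{KL}(p\|q)=\sum_gp_g\ln(p_g/q_g)$. Expanding the square verifies the identity on which the analysis rests:

$$F(u,p)-\langle u,\theta\rangle+\Psi(\theta)=\sum_g\frac{|u^g-p_g\theta^g|^2}{2p_g}+\mu\,\mathrm{KL}(p\|q).\tag{6}$$

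**Lemma 1.** *The function $\Phi$ is differentiable, $\Phi^*=\Psi$, and $\theta=\nabla\Phi(w)$ if and only if $w=\nabla\Psi(\theta)$. For such a pair,*

$$D(u,w)=\min_p\left\{\sum_g\frac{|u^g-p_g\theta^g|^2}{2p_g}+\mu\,\mathrm{KL}(p\|q(\theta))\right\},\tag{7}$$

*and the minimum is attained at $p=q(\nabla\Phi(u))$.*

*Proof.* The right side of Eq (6) is nonnegative, and vanishes exactly when $p=q(\theta)$ and $u=\nabla\Psi(\theta)$. So $\Phi(u)-\langle u,\theta\rangle$ has minimum $-\Psi(\theta)$, attained only at $\nabla\Psi(\theta)$. That is, $\Phi^*=\Psi$, and $\theta\in\partial\Phi(w)$ exactly when $w=\nabla\Psi(\theta)$.

In that case $q(\theta)$ is the unique minimizer of $F(w,\cdot)$, so $w$ determines $\theta^g=w^g/q_g$. A finite convex function has a subgradient everywhere, and is differentiable wherever the subgradient is unique [10, Theorems 23.4 and 25.1]. Hence $\Phi$ is differentiable. Finally, $D(u,w)=\Phi(u)-\langle u,\theta\rangle+\Psi(\theta)$ is the minimum of Eq (6) over $p$, attained at the minimizer of $F(u,\cdot)$. □

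From now on, $\theta$ and $q$ denote the dual vector and the probability vector belonging to $w$, so that $w^g=q_g\theta^g$. The same convention applies to $w'$. The next lemma compares two weight vectors.

**Lemma 2.** *If $q_g|\theta^g|^2$ and $q'_g|\theta'^g|^2$ are at most $\mu(K-1)$ for every $g$, then $|w-w'|^2\le2K\,D(w',w)$.*

*Proof.* Let $\bar q_g=\max(q_g,q_g')$. For $x,y>0$,

$$x\ln\frac xy-x+y=\int_y^x\frac{x-r}{r}\,dr\ge\frac{(x-y)^2}{2\max(x,y)}.$$

Thus Eq (7), at its minimizer $p=q'$, gives

$$2D(w',w)\ge\sum_g d_g,\qquad d_g=q_g'|\theta^g-\theta'^g|^2+\frac{\mu(q_g-q_g')^2}{\bar q_g}.$$

Let $\bar\theta^g$ be $\theta^g$ if $q_g\ge q_g'$, and $\theta'^g$ otherwise. Then

$$w^g-w'^g=\min(q_g,q_g')(\theta^g-\theta'^g)+(q_g-q_g')\bar\theta^g.$$

Since $\min(q_g,q'_g)^2\le q_g'$, the Cauchy–Schwarz inequality yields

$$|w^g-w'^g|^2\le\left(1+\bar q_g|\bar\theta^g|^2/\mu\right)d_g\le Kd_g.$$

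Sum over $g$. □

The last lemma controls the dual vector by the primal one. It has no counterpart in [6], and is used only to remove the assumption on the dual iterates.

**Lemma 3.** *For every $w$, we have $\max_g|\theta^g|\le\|w\|+\sqrt{2\mu\ln s}$.*

*Proof.* Let $\rho=\max_g|\theta^g|$. Since $\rho^2\le2\Psi(\theta)$,

$$(\rho-|\theta^g|)^2\le\rho^2-|\theta^g|^2\le2\mu\ln(1/q_g).$$

Average with weights $q_g$. As $\sum_gq_g|\theta^g|=\|w\|$, Jensen's inequality on each side gives $(\rho-\|w\|)^2\le2\mu\ln s$. □

**Theorem 1.** *Let the losses be nonnegative and convex, and satisfy Eq (3). Let $0<\epsilon<1$ and $\lambda=\epsilon/(KX_\infty^2)$, where either*

*(a) $K\ge\kappa_s$; or*

*(b) $K\ge\kappa=1+R^2/\mu$, and $|\theta_t^g|\le R$ for all $g$ and all $t\le T+1$.*

*Then for every $u\in\Omega$ and $0<\alpha\le1$,*

$$M\le\frac1{1-\epsilon/2}\left(\frac{KX_\infty^2}{\epsilon}\Big(\frac{\|u\|^2}{2\alpha}+\alpha\mu\ln s\Big)+\sum_{t=1}^T\ell_t(u)\right).\tag{8}$$

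*In particular, Eq (1) holds with $K$ in place of $\kappa$ if $\epsilon\ge1/2$ or $s=1$. It holds for every $\epsilon$ once its first term is multiplied by $\sqrt2$.*

*Proof.* Every iterate has $q_g|\theta^g|^2=|w^g||\theta^g|\le R|\theta^g|\le\mu(K-1)$. In case (b) this is immediate. In case (a) it follows from Lemma 3 and $\|w\|\le\sqrt sR$.

Consider a mistake, and write $w=w_t$, $w'=w_{t+1}$, $\gamma=\gamma_t$. Optimality in Eq (5), followed by the definition of $D$, gives

$$\lambda\langle\gamma,w'-u\rangle\le\langle\theta'-\theta,u-w'\rangle=D(u,w)-D(u,w')-D(w',w).$$

Lemma 2 and Eq (3) give

$$\lambda\langle\gamma,w-w'\rangle\le\frac{K\lambda^2|\gamma|^2}{2}+\frac{|w-w'|^2}{2K}\le\frac{\lambda\epsilon}2\ell_t(w)+D(w',w).$$

Add these inequalities, and use $\ell_t(w)-\ell_t(u)\le\langle\gamma,w-u\rangle$ and $\ell_t(w)\ge1$:

$$1-\frac\epsilon2\le\ell_t(u)+\frac{D(u,w_t)-D(u,w_{t+1})}{\lambda}.$$

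The weights change only on mistakes, so summing over the mistakes yields

$$(1-\epsilon/2)M\le D(u,0)/\lambda+\sum_t\ell_t(u).$$

At $w=0$ we have $\theta=0$, and $q$ is uniform. For $u\ne0$, take $p_g=\alpha|u^g|/\|u\|+(1-\alpha)/s$ in Eq (7). The quadratic part is at most $\|u\|^2/(2\alpha)$, and $\mathrm{KL}(p\|q)\le\alpha\ln s$ by convexity. Together with $D(0,0)=0$, this proves Eq (8).

For the last assertions, take $\alpha=1$ if $s=1$. Otherwise take $\alpha=1/\sqrt2$, and note that $\sqrt2(1-\epsilon)\le1-\epsilon/2$ when $\epsilon\ge1/2$. □

At $\epsilon=1/2$, the value singled out in [6], the comparator's loss has coefficient $4/3$ instead of $2$. If $\Omega$ is replaced by $\{w\ge0:\|w\|\le R\}$, the same proof removes the factor $\sqrt s$ from $\kappa_s$.

## 5. Counterexamples and discussion

**Setup.** Both examples use the hinge loss, $\mu=1$, and groups of two coordinates. Let $e_g$ be the unit vector equal to $(1,1)/\sqrt2$ on group $g$. For $0<c\le1$, put $\delta^2=c/\sqrt2$. The histograms $(\delta,1-\delta)$ and $(0,1)$, supported on group $g$, have $z=ce_g$ and $|x-x'|^2=\sqrt2c$. We denote this pair with label $y$ by $(ce_g,y)$. A mistake on it adds $-\lambda yce_g$ to $\theta$, provided the resulting weight vector lies in $\Omega$.

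If $\theta^1=\tau e_1$ and $\theta^g=ae_g$ for $g>1$, then $w^1=f_a(\tau)e_1$, where

$$f_a(\tau)=\frac{\tau e^{\tau^2/2}}{e^{\tau^2/2}+(s-1)e^{a^2/2}},\qquad(\ln f_a)'=\frac1\tau+\tau-f_a>0\quad(\tau>0).\tag{9}$$

### 5.1. The curvature constant

**Proposition 1.** *Let $R=50$, $b=3$ and $0<\lambda\le10^{-3}$. Put $a=2/\lambda$ and $s=\lceil(a/25)^2\rceil$. There is an infinite sequence with $X_\infty^2=\sqrt2$ on which every round is a mistake, while $u=4e_1$ has finite total loss.*

*Proof.* A constraint $(ce_g,-1)$ with $c<b/R$ is a mistake at every point of $\Omega$. Cycle $N$ times through the groups with $c=a/(N\lambda)$, where $N$ is large. Without projections, each group of $\theta$ stays within $a/N$ of a common point of the segment $\{\tau\sum_ge_g:0\le\tau\le a\}$. On that segment $|w|=\tau/\sqrt s\le25$. By uniform continuity, the projection is therefore inactive for large $N$, and we arrive at $\theta=a\sum_ge_g$.

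From here only $\theta^1=\tau e_1$ changes, with $\tau\ge a$. The other groups of $w$ then have total Euclidean norm at most $25$. So the projection is inactive while $f(\tau):=f_a(\tau)\le25$.

We have $f(a)=a/s<5/2$, and $f(a+1)\ge a/2$ because $s\le e^a$. Hence $f(\tau_0)=5/2$ for some $\tau_0\in(a,a+1)$. Finitely many further constraints $(ce_1,-1)$, with small $c$, bring $\tau$ to $\tau_0$.

On $[\tau_0,\tau_0+\lambda]$, Eq (9) gives $(\ln f)'\le a+2$, so $f\le\frac52e^{2+2\lambda}<25$. It then gives $(\ln f)'\ge a-25$, so

$$f(\tau_0+\lambda/2)\ge\tfrac52e^{1-25\lambda/2}>6.$$

Now repeat the block

$$(e_1,-1),\quad(e_1/2,+1),\quad(e_1/2,+1).$$

The algorithm's squared distance is $5/2<b$ on the first pair and exceeds $3=b$ on the other two. All three are mistakes, and $\tau$ moves from $\tau_0$ to $\tau_0+\lambda$, then to $\tau_0+\lambda/2$, and back to $\tau_0$. The squared distances under $u$ are $4,2,2$, so $u$ has zero loss on every block. □

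The printed learning rate here is $\epsilon/(2501\sqrt2)<10^{-3}$. Thus Eq (1) fails for every $\epsilon\in(0,1)$, whichever norm is used for $u$. Moreover, the failure occurs at $\lambda=\Theta(1/\sqrt s)$. The threshold $\kappa_s$ in case (a) therefore has the optimal order of growth in $s$.

### 5.2. The factor $\sqrt2$

**Proposition 2.** *Let $0<\epsilon<1$ and $0<C<\sqrt2(1-\epsilon)$. Then Eq (1), with its first term multiplied by $C$, fails on some instance, whatever positive value of $\kappa$ is used in the bound and the learning rate.*

*Proof.* Choose $b>0$ and $0<\beta<1$ with $\sqrt2(1-\epsilon)\beta/(1+b)>C$. For large $s$, put $r=\sqrt{\ln s}$, $c=(1+b)/r$ and $u=re_1$, and take any $R\ge r$. Repeat the constraint $(ce_1,-1)$, on which $u$ has zero loss.

Let $\tau_*=\beta\sqrt{2\ln s}$. For large $s$, Eq (9) gives

$$f_0(\tau_*)\le\frac{\tau_*s^{\beta^2}}{s-1}<\frac bc<R.$$

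So whenever $k\lambda c\le\tau_*$, the dual iterate after $k$ rounds is $k\lambda ce_1$, and the next round is a mistake. For large $T$,

$$M\ge\frac{\tau_*}{\lambda c}=\frac{\sqrt2\,\beta\ln s}{(1+b)\lambda}>\frac{C\ln s}{(1-\epsilon)\lambda}.$$

The last expression is the proposed bound, since $\|u\|^2=\ln s$ and $\kappa X_\infty^2/\epsilon=1/\lambda$. □

Letting $\epsilon\to0$ shows that no constant smaller than $\sqrt2$ works for all $\epsilon$ in Theorem 1.

## 6. Summary and conclusions

The divergence of the smoothed group-LASSO potential is a weighted sum of squares plus a relative entropy. This one formula bounds both the effect of an update and the initial distance to the comparator, and so gives the mistake bound directly. For $\epsilon\ge1/2$, the inequality of [6] is recovered with its own $\kappa$ when the dual iterates are bounded by $R$, and with $\kappa_s$ on every input. For smaller $\epsilon$, it holds with an extra factor $\sqrt2$ in the first term. The counterexamples show that neither this factor nor the $\sqrt s$ growth of $\kappa_s$ can be improved in general.
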